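# Lower Bounds and Minimax Standard Errors for Bayes Factors Computed from Bayesian Lasso Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy and Chakraborty (2017) tune the Bayesian lasso and elastic net (EN) with an importance sampling estimator of Bayes factors that uses the data only through posterior draws. We bound the worst-case accuracy of all such estimators, allowing any adaptive choice of skeleton points with bounded prior variance. Consider $n$ observations, $p\ge n$ predictors, $M$ independent draws, and two penalties whose prior variances have log ratio $\Delta>0$. If $n\to\infty$ and $p/n^2\ll M\ll p$, the worst-case mean squared error of the log Bayes factor is asymptotically at least $p\Delta^2/(5M)$. If also $p\ge n^9$, a new estimator attains this bound for every such pair of EN penalties. For the lasso in the same regime, the estimators that use only the latent variances, which include that of Roy and Chakraborty, have a minimax error exactly five times as large. For the output of stationary Gibbs samplers and large $p$, at least order $p/\epsilon^2$ iterations are needed in the worst case to choose between two penalties whose log marginal likelihoods differ by a small $\epsilon$, even when $n=5$.

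**MSC 2020 subject classifications:** primary 62F15, 62J07; secondary 62C20, 65C05.

**Keywords:** Bayes factor, Bayesian lasso, elastic net, empirical Bayes, importance sampling, minimax lower bound, standard errors.

## 1 Introduction

Let $\boldsymbol y=\mu\mathbf 1_n+X\beta+\varepsilon$ be a linear model with a standardized $n\times p$ design and independent $N(0,\sigma^2)$ errors. The Bayesian lasso (Park and Casella, 2008) and the Bayesian elastic net (EN) give the scaled coefficients $\beta_j/\sigma$ independent priors proportional to $\exp(-\lambda_1|x|-\lambda_2x^2/2)$. An empirical Bayes analysis chooses $\lambda=(\lambda_1,\lambda_2)$ by comparing marginal likelihoods $m_\lambda(\boldsymbol y)$, whose ratios are estimated by simulation.

Roy and Chakraborty (2017), building on Geyer (1994) and Doss (2010), do this by generalized importance sampling (GIS). They run Gibbs samplers at several skeleton values of $\lambda$, pool the draws, and justify standard errors through geometric ergodicity. The likelihood cancels from their weights, so the data are not consulted once the draws are available. We call a method with this property *output-based*. Monte Carlo EM is another example. We ask how small the error can be made by a better skeleton or by any other output-based method.

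GIS estimators have a well known optimality theory when the measure common to all the posteriors is treated as completely unknown (Gill et al., 1988; Kong et al., 2003). Kong et al. also point out that knowledge of its structure can be exploited. Lower bounds for adaptive estimation of ratios of normalizing constants were proved by Kolmogorov (2018) and strengthened by Guo et al. (2026), and Micaletto (2026) gives finite sample bounds based on tilting the common measure. In these lower bounds the hard instances come from choosing that measure freely. They do not settle the question for regression, where the unknown factor is a Gaussian likelihood of rank less than $n$ and each draw displays all $p$ coefficients. Results on the mixing of the Gibbs sampler (Rajaratnam and Sparks, 2015; Lee and Zhang, 2024) do not settle it either, since the obstruction found here is present with independent draws.

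We obtain the minimax error for regression, including its constant in a high dimensional regime. Let $\Delta>0$ be the log ratio of the two prior variances being compared, and let the skeleton points have bounded prior variance. Suppose that the $M$ draws are independent, $n\to\infty$, $p\ge n$ and $p/n^2\ll M\ll p$. Then every output-based estimator of the log Bayes factor has worst-case mean squared error at least
$$(1-o(1))\,\frac{p\Delta^2}{5M}.$$
When also $p\ge n^9$, this bound is attained. The optimal method takes almost all its draws at *lasso* penalties, whichever EN penalties are compared, and its leading term is the *ridge* statistic $\sum_j\beta_j^2/\sigma^2$. The lasso GIS estimator uses only the latent variances, and we show that this restriction costs a factor of exactly five in the same regime. A lower bound of order $p/M$ continues to hold for all larger $M$. We also prove a lower bound for the selection of tuning parameters from stationary Gibbs output.

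Section 2 sets out the model and the class of estimators. The lower bounds are in Section 3, and Section 4 constructs estimators that match them. Section 5 discusses what remains open. Proofs of the lemmas are in the supplementary material that follows it.

## 2 Hierarchical models and output-based estimators for lasso and elastic net

### 2.1 The model and its Gibbs sampler

A *data set* is a pair $D=(X,\boldsymbol y)$ in which the columns $X_j$ are centered with $\|X_j\|^2=n$, and $\tilde{\boldsymbol y}=\boldsymbol y-\bar y\mathbf 1_n\neq0$. Put $\nu=n-1$. We use the hierarchy of Roy and Chakraborty (2017) with the prior $1/\sigma^2$ on $(\mu,\sigma^2)$.

For $\lambda_1>0$ and $\lambda_2\ge0$, the latent variables $\tau_j^2$ are iid with density proportional to $e^{-\lambda_1^2\tau_j^2/2}(1+\lambda_2\tau_j^2)^{-1/2}$. Given these and $\sigma^2$, the $\beta_j$ are independent $N(0,\sigma^2w_j)$, where $w_j=(\tau_j^{-2}+\lambda_2)^{-1}$. The lasso is the case $\lambda_2=0$. Write
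$$\phi=\beta/\sigma,\qquad \rho=1/\sigma,\qquad z_j=\phi_j/\sqrt{w_j}.$$
We use $\mathbb E$ for prior expectation and $E^\lambda$ for posterior expectation. The prior density of $\phi_j$ is $\pi_\lambda(x)\propto\exp(-\lambda_1|x|-\lambda_2x^2/2)$, with variance $v(\lambda)=\mathbb E\phi_j^2=\mathbb Ew_j$.

The posterior density of $(\phi,\rho)$ is proportional to
$$\rho^{\nu-1}\exp\Big(-\tfrac12\|\rho\tilde{\boldsymbol y}-X\phi\|^2\Big)\prod_{j}\pi_\lambda(\phi_j),\tag{1}$$
which is log-concave. This parametrization was used by Park and Casella (2008). The Gibbs sampler has state $\theta=(\beta,\tau^2,\sigma^2)$ and updates $\sigma^2$, $\tau^2$ and $\beta$ in that order. In the second update, the $1/\tau_j^2$ are independent inverse Gaussian variables with means $\lambda_1/|\phi_j|$ and shape $\lambda_1^2$.

Let $W=\mathrm{Diag}(w)$ and $\Omega=I+XWX^T$. Gaussian integration gives
$$m_\lambda(\boldsymbol y)\propto\mathbb E\mathcal L(w),\qquad \mathcal L(w)=|\Omega|^{-1/2}(\tilde{\boldsymbol y}^T\Omega^{-1}\tilde{\boldsymbol y})^{-\nu/2}.\tag{2}$$
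Under the posterior, $z\mid w,\rho\sim N(\bar z,I-H)$, where $H=W^{1/2}X^T\Omega^{-1}XW^{1/2}$ and $\bar z=\rho W^{1/2}X^T\Omega^{-1}\tilde{\boldsymbol y}$. These satisfy
$$0\preceq H\preceq I,\qquad \operatorname{tr}H\le\nu,\qquad \|\bar z\|^2\le\rho^2\tilde{\boldsymbol y}^T\Omega^{-1}\tilde{\boldsymbol y},\tag{3}$$
and the last quantity is $\chi^2_\nu$ given $w$. The inverse Gaussian mean gives
$$E^\lambda(\lambda_1|\phi_j|+\lambda_2\phi_j^2)=E^\lambda z_j^2=1+E^\lambda(\bar z_j^2-H_{jj}).\tag{4}$$

### 2.2 Output-based estimators

Fix penalties $\lambda^0,\lambda^1$ with prior variances $v_0<v_1$, and fix any $V\ge v_1$. Let
$$B=\frac{m_{\lambda^1}(\boldsymbol y)}{m_{\lambda^0}(\boldsymbol y)},\qquad \Delta=\log\frac{v_1}{v_0},\qquad \Lambda_V=\{\lambda:v(\lambda)\le V\}.$$
The positive constants $c,C$ may depend on $\lambda^0,\lambda^1,V$ and may change from line to line. They never depend on $n,p,M$ or the data.

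An *output-based estimator with $M$ independent draws* knows $n$ and $p$ but not $D$. At each of $M$ steps it chooses $\lambda\in\Lambda_V$, using its earlier draws and any randomization, and receives a fresh draw $\theta$ from the posterior at $\lambda$. It then reports a number $\hat b$. Its minimax risk is
$$R_M=\inf_{\hat b}\ \sup_D\ E(\hat b-\log B)^2 .$$
Let $R_M^\tau$ be the corresponding risk when only $(\tau^2,\sigma^2)$ is received.

GIS with skeleton points in $\Lambda_V$ is output-based, including its reverse logistic regression stage and the choice of skeleton from estimated standard errors. Here $M$ counts the draws of all stages. For the lasso, the GIS weights involve only $\sum_j\tau_j^2$ (Roy and Chakraborty, 2017, Section 3.1). With independent draws, its worst-case risk is therefore at least $R^\tau_M$.

## 3 Lower bounds for Bayes factors and for selection of tuning parameters

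### 3.1 Estimation from independent draws

**Proposition 1.** *Let $n\to\infty$, $p\ge n$ and $Mn^2/p\to\infty$.*

*(a) If $M/p\to0$, then*
$$R_M\ge(1-o(1))\frac{p\Delta^2}{5M},\qquad R_M^\tau\ge(1-o(1))\frac{p\Delta^2}{M}.$$

*(b) With no upper restriction on $M$, both bounds hold with $\Delta$ replaced by $(v_1-v_0)/V$.*

The idea is to hide directions in the design. Each one changes the Bayes factor, but appears in the draws only as a reduced variance along an unknown sign vector. We control its visibility by the second moment method, as in work on spiked covariance models (Perry et al., 2018).

Let $q$ be even and $0<d\le nq$. Let $u,u'$ be orthogonal centered vectors of squared length $n$. A block of $q$ columns is *inactive* if every column equals $u$. It is *active* with signs $s\in\{-1,1\}^q$, $\sum_js_j=0$, if its $j$th column is
$$\sqrt{1-d/(nq)}\;u+\sqrt{d/(nq)}\;s_ju'.$$
In both cases the columns are standardized. We always take $u,u'$ orthogonal to $\tilde{\boldsymbol y}$ and to the other columns. The variables $(\phi_j,w_j)$ of the block are then independent of all the others under the posterior.

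With sums taken over the block, put $A=\sum_j\phi_j$ and $A_s=q^{-1/2}\sum_js_j\phi_j$. The posterior $P_0^\lambda$ of an inactive block is the prior reweighted by $e^{-nA^2/2}$. Activation multiplies the likelihood by
$$\ell_s=\exp\{-d(A_s^2-A^2/q)/2\}.$$
By symmetry, $E_0^\lambda\ell_s$ does not depend on $s$. For two sign vectors, put $\omega=s^Ts'/q$. Finally let $\gamma=dV/(1+dV)$.

**Lemma 1.** *Fix $d_0$. For large $q$, uniformly in $n$, $\lambda\in\Lambda_V$, $d\le d_0$ and $s,s'$,*
$$\log E_0^\lambda\ell_s=-\tfrac12\log\{1+dv(\lambda)\}+O(dq^{-1/2}),\tag{5}$$
$$\frac{E_0^\lambda\ell_s\ell_{s'}}{(E_0^\lambda\ell_s)^2}\le1+\frac{\gamma^2}{q}\Big\{\frac34+\frac{q\omega^2}2+C\big(q|\omega|^3+q^{-1/2}+n^{-1}\big)\Big\}.\tag{6}$$
*If $\ell_s,\ell_{s'}$ are replaced by their conditional expectations given $w$, then (6) holds with $1/4$ in place of $3/4+q\omega^2/2$. The constants may depend on $d_0$.*

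By (5), activating one block adds to $\log B$ the amount
$$a=-\frac12\log\frac{1+dv_1}{1+dv_0}+O(dq^{-1/2}).\tag{7}$$
For independent uniform balanced $s,s'$ we have $E\omega^2=1/(q-1)$. Hoeffding's inequality for sampling without replacement also gives
$$P(|\omega|>h)\le2e^{-qh^2/4}.\tag{8}$$

*Proof of Proposition 1.* Put $N=p/(M\gamma^2)$. For (a), hold $d$ fixed. For (b), choose $d$ so that $N=n\max(1,\sqrt{p/M})$; then $\gamma^2\le\sqrt{p/M}/n\to0$, so $d\to0$. In both cases $N\to\infty$ and $N/n^2\to0$. Set
$$r=\lfloor\min(N^{3/4},n^{1/2}N^{1/4})\rfloor,\qquad q=2\lfloor p/(2r)\rfloor,\qquad x=M\gamma^2/q.$$
Then $r=o(n)$, $q\to\infty$, $x\sim r/N\to0$ and $rx\to\infty$.

Build $r$ blocks from mutually orthogonal vectors. Use one further orthogonal vector for all leftover columns and another for $\boldsymbol y$. Activate each block independently with probability $\vartheta$, using uniform balanced signs. Then $\log B$ is a known constant plus $a$ times the number of active blocks.

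We bound the Fisher information about $\vartheta$ in the full record of the estimator. Let $P_\emptyset$ be the law of that record when no block is active. Let $L_i$ be the likelihood ratio when only block $i$ is active. Thus $L_i$ is the average over $s$ of the product, over the draws, of $\ell_s/E_0^\lambda\ell_s$. The rule for choosing $\lambda$ cancels from this ratio.

The density of the record with respect to $P_\emptyset$ is $\prod_i(1-\vartheta+\vartheta L_i)$, and its score is
$$\sum_i\frac{L_i-1}{1-\vartheta+\vartheta L_i}.$$
Every product of distinct $L_i$ is a probability density. Hence for $i\ne k$,
$$E_\emptyset\Big[(L_i-1)(L_k-1)\prod_{l\ne i,k}(1-\vartheta+\vartheta L_l)\Big]=0,$$
which says that the terms of the score are orthogonal. The $i$th term has second moment at most $(E'L_i^2-1)/(1-\vartheta)$, where under $E'$ block $i$ is inactive and the others are random.

Let $Z$ be the expression in braces in (6). Since (6) is uniform in $\lambda$, conditioning on the past at each of the $M$ steps gives
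$$E'L_i^2\le E_{s,s'}(1+\gamma^2Z/q)^M\le E_{s,s'}e^{xZ}=1+\{5/4+o(1)\}x.$$
The last step uses $EZ\to5/4$, the bound $Z\le C(1+q\omega^2)$, and (8). For $\vartheta\le\vartheta_0<1$, the information is therefore at most
$$I=\frac{\{5/4+o(1)\}\,rx}{1-\vartheta_0}.$$

Give $\vartheta$ the density $(2/\vartheta_0)\sin^2(\pi\vartheta/\vartheta_0)$ on $(0,\vartheta_0)$, whose Fisher information is $I_0=4\pi^2/\vartheta_0^2$. By the van Trees inequality (Gill and Levit, 1995), every estimator of $\vartheta$ has Bayes mean squared error at least $1/(I+I_0)$. The number of active blocks is within $\sqrt r$ of $r\vartheta$ in $L^2$. Since $x\to0$ and $rx\to\infty$,
$$\sqrt{R_M}\ge|a|\Big(\frac r{\sqrt{I+I_0}}-\sqrt r\Big)=(1-o(1))\,\frac{2|a|}{\gamma}\sqrt{\frac{(1-\vartheta_0)p}{5M}}.$$
Let $\vartheta_0\downarrow0$ after taking the limit. In (b), (7) gives $2|a|/\gamma\to(v_1-v_0)/V$. In (a), the limit of $2|a|/\gamma$ tends to $\Delta$ as the fixed value $d$ increases.

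If only $(\tau^2,\sigma^2)$ is observed, $\ell_s$ is replaced by $E_0^\lambda(\ell_s\mid w)$. The same argument then applies with $1/4$ in place of $5/4$. ∎

### 3.2 Selection of the tuning parameters from Gibbs output

Successive Gibbs states carry information about the data that independent draws do not, so they need a separate argument. A *Gibbs procedure of length $M$* observes all the states of chains with prescribed lengths $M_1,\dots,M_k$, where $\sum_iM_i=M$. The skeleton point of each chain lies in $\Lambda_V$ and may depend on the earlier chains. Each chain starts from a fresh posterior draw, so burn-in is free. The procedure has no other access to the data.

**Proposition 2.** *There are $c>0$ and $p_0$, depending only on $\lambda^0,\lambda^1,V$, with the following property. Let $5\le n\le p$, $p\ge p_0$, $0<\epsilon\le c$ and $M\le cp/\epsilon^2$. For every Gibbs procedure of length $M$ that selects $\lambda^0$ or $\lambda^1$, there is a data set with $|\log B|\ge\epsilon$ on which it selects the penalty with the smaller marginal likelihood with probability at least $1/3$.*

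Take orthogonal centered vectors $u,u',u'',u'''$ of squared length $n$. Use one block of size $q=2\lfloor p/4\rfloor$, and let the other $q'=p-q$ columns equal $u''$. For $t\ge0$, let
$$\boldsymbol y=\sqrt{tnq'/\nu}\;u''+u'''.$$
Call the data set $D_0$ if the block is inactive, and $D_s$ if it is active with signs $s$.

**Lemma 2.** *Let $5\le n\le p$, $d\le1$ and $x=Md^2/q$. For large $p$ and small $x$, the total variation distance between the records of a Gibbs procedure under $D_0$ and under $D_s$, with $s$ uniform, is at most $Cx^{1/4}$. This holds uniformly in $t$.*

*Proof of Proposition 2.* By (7), we can take $d=C\epsilon$ so that $|a|\ge2\epsilon$. If $c$ is small, then $d\le1$ and $|a|\le\Delta$.

Let $\bar w$ and $\bar w'$ be the means of $w$ over the two groups of columns. For $D_0$, (2) reads
$$m_\lambda\propto\mathbb E\Big[(1+nq\bar w)^{-1/2}(1+nq'\bar w')^{-1/2}\Big(1+\frac t\nu\,\frac{nq'}{1+nq'\bar w'}\Big)^{-\nu/2}\Big].$$
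The function $h\mapsto(1+h/\nu)^{-\nu/2}$ is $1/2$-Lipschitz on $[0,\infty)$ and is at least $e^{-h/2}$. The law of large numbers and the moment bounds (S2) below therefore give, for fixed $t$ and uniformly in $n$,
$$\log B=-\Delta+\frac12\int_{t/v_1}^{t/v_0}\frac{dh}{1+h/\nu}+o(1)\qquad(p\to\infty).$$
The middle term vanishes at $t=0$ and increases with $\nu$. For $\nu=4$ it tends to $2\Delta$ as $t\to\infty$. So for large $p$, by continuity in $t$, $\log B$ takes every value in $[-\Delta/2,\Delta/2]$.

Choose $t$ so that $\log B=-a/2$ for $D_0$. Then $\log B=a/2$ for every $D_s$, and the correct selections are opposite. Since $x\le Cc$, Lemma 2 bounds the total variation distance by $1/3$ when $c$ is small. The two error probabilities then sum to at least $2/3$. ∎

## 4 Estimators that attain the bounds

### 4.1 Path sampling for the lasso

**Proposition 3.** *If $\lambda^0$ and $\lambda^1$ are lasso penalties, then for all $n\ge2$, $p$ and $M$,*
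$$R_M\le\frac{\Delta^2}{4M}\Big(p+3n+\frac{n^2\Delta^2}{M^2}\Big),\qquad R_M^\tau\le\frac{\Delta^2}{M}\Big(p+n+\frac{n^2\Delta^2}{M^2}\Big).$$

We use path sampling (Gelman and Meng, 1998) with the statistics $T=\lambda_1\sum_j|\phi_j|$ and $T'=\lambda_1^2\sum_j\tau_j^2-p$.

**Lemma 3.** *For the lasso and every data set,*
$$E^\lambda T'=E^\lambda T\in[p-\nu,p+\nu],\qquad \Big|\frac{dE^\lambda T}{d\log\lambda_1}\Big|\le4\nu,$$
$$\operatorname{Var}^\lambda T\le p+3\nu,\qquad \operatorname{Var}^\lambda T'\le4p+4\nu.$$

*Proof of Proposition 3.* We have $d\log m_\lambda/d\log\lambda_1=p-E^\lambda T$ and $v(\lambda)=2/\lambda_1^2$. Hence $\log B$ is the integral of $E^\lambda T-p$ over an interval of $\log\lambda_1$ of length $\Delta/2$.

Divide this interval into $M$ equal parts, and take one draw at a uniform point of each. The estimator $(\Delta/2M)\sum_i(T_i-p)$ is unbiased. Within a part, $E^\lambda T$ varies by at most $2\nu\Delta/M$, so $\operatorname{Var}T_i\le p+3\nu+\nu^2\Delta^2/M^2$. This proves the first bound, and using $T'$ proves the second. ∎

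Lemma 3 also gives $|\log B|\le n\Delta/2$ for the lasso. Thus the conclusion of Proposition 1 fails when $M\ll p/n^2$.

### 4.2 A minimax estimator for the elastic net

**Proposition 4.** *For any EN penalties $\lambda^0,\lambda^1$ as in Section 2.2, if $p\to\infty$, $n^9\le p$ and $\sqrt p\le M\le p$, then*
$$R_M\le(1+o(1))\frac{p\Delta^2}{5M}.$$

Fix $\epsilon\in(0,1)$; constants in this subsection and in Lemma 5 may depend on it. Join $\lambda^0$ to $\lambda^1$ by a path $\lambda(t)$, $0\le t\le1$, with three pieces:

1. On $[0,\epsilon/2]$, reduce $\lambda_2/\lambda_1^2$ linearly to zero while keeping $v=v_0$.
2. On $[\epsilon/2,1-\epsilon/2]$, move through lasso penalties with $\log v$ increasing linearly to $\log v_1$.
3. On $[1-\epsilon/2,1]$, raise $\lambda_2/\lambda_1^2$ linearly to its value at $\lambda^1$ while keeping $v=v_1$.

Since $v(\lambda)=\lambda_1^{-2}v(1,\lambda_2/\lambda_1^2)$, the path is piecewise continuously differentiable and lies in a compact subset of $\Lambda_V$. Write $v(t)=v(\lambda(t))$, and decompose the prior score as
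$$\partial_t\log\pi_{\lambda(t)}(x)=c_t\{x^2-v(t)\}+\psi_t(x),\qquad c_t=\frac{v'(t)}{\mathbb E\{\phi_j^2-v(t)\}^2}.$$
The function $\psi_t$ is even and is orthogonal to $1$ and $x^2$ under the prior. It satisfies $|\psi_t(x)|\le C(1+x^2)$. On the outer pieces $c_t=0$. On the middle piece the Laplace law gives $\mathbb E(\phi_j^2-v)^2=5v^2$, so $c_t=\Delta/\{5(1-\epsilon)v(t)\}$.

Let $t$ be uniform on $[0,1]$ and let $\phi$ be a posterior draw at $\lambda(t)$. The path sampling identity is
$$\log B=EY+\sum_{j=1}^p\eta_j,\qquad Y=c_t\sum_j\{\phi_j^2-v(t)\},\qquad \eta_j=E\psi_t(\phi_j).\tag{9}$$
The next two lemmas show that $Y$ has the required variance and that $\eta$ is nearly sparse. No assumption is made on the data set. Put $\varsigma_j^2=E\psi_t(\phi_j)^2$.

**Lemma 4.** *As $p\to\infty$ with $n^9\le p$, uniformly over lasso penalties and data sets,*
$$E^\lambda\Big[\sum_j\{\phi_j^2-v(\lambda)\}\Big]^2\le(5+o(1))\,p\,v(\lambda)^2 .$$

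**Lemma 5.** *For large $p$ with $n^9\le p$, every data set has a set $J$ of columns such that*
$$\sum_{j\in J}(1+\varsigma_j)\le Cn^4\log^3p,\qquad \max_{j\notin J}\varsigma_j\le C,\qquad \sum_{j\notin J}|\eta_j|\le C/\log p.$$

The estimator does not know $J$. It uses thresholding, a standard device for estimating the sum of a sparse vector (Collier et al., 2017).

*Proof of Proposition 4.* Take $M$ independent copies of $(t,\phi)$, and estimate $EY$ by the sample mean $\bar Y$. By Lemma 4,
$$\operatorname{Var}\bar Y\le(1+o(1))\frac{p\Delta^2}{5(1-\epsilon)M}.\tag{10}$$

Let $g$ be the least odd integer exceeding $\log p$, and form $g$ groups of $\lfloor M/g\rfloor$ draws. Let $\hat\eta_j$ be the median of the group means of $\psi_t(\phi_j)$. With $h=\log p/\sqrt M$, define
$$\tilde\eta_j=\operatorname{sign}(\hat\eta_j)(|\hat\eta_j|-h)_+,\qquad \hat b=\bar Y+\sum_j\tilde\eta_j .$$

For $j\in J$, at least half of the group means are as far from $\eta_j$ as the median is. Hence $E(\hat\eta_j-\eta_j)^2\le2\varsigma_j^2/\lfloor M/g\rfloor$, and $\|\tilde\eta_j-\eta_j\|_{L^2}\le Ch(1+\varsigma_j)$.

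For $j\notin J$, Chebyshev's inequality and a union bound over sets of groups give, for $k\ge1$ and large $p$,
$$P(|\hat\eta_j-\eta_j|>kh)\le2^g\{C/(k^2\log p)\}^{g/2}\le p^{-10}k^{-g}.$$
Soft thresholding satisfies $|\tilde\eta_j-\eta_j|\le|\eta_j|+(|\hat\eta_j-\eta_j|-h)_+$. Thus $\|\tilde\eta_j-\eta_j\|_{L^2}\le|\eta_j|+Chp^{-5}$.

Summing over $j$ and applying Lemma 5,
$$\Big\|\sum_j(\tilde\eta_j-\eta_j)\Big\|_{L^2}\le\frac{Cn^4\log^4p}{\sqrt M}+o(1)=o\big(\sqrt{p/M}\big).$$
Combine this with (9) and (10), and let $\epsilon\downarrow0$. ∎

Propositions 1, 3 and 4 give the following.

**Corollary 1.** *Let $n\to\infty$, $Mn^2/p\to\infty$ and $M/p\to0$.*

*(a) If $p\ge n^9$, then $R_M\sim p\Delta^2/(5M)$. For lasso penalties, moreover, $R_M^\tau/R_M\to5$.*

*(b) For lasso penalties, if only $p/n\to\infty$ and $M\ge\sqrt n$, then $R_M^\tau\sim p\Delta^2/M$, and every limit point of $R_M^\tau/R_M$ lies in $[4,5]$.*

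## 5 Discussions

In the regime of Corollary 1(a), the worst-case mean squared error of the lasso GIS estimator can be reduced by a factor of at least five. No output-based method gains more than five over the best estimator based on the latent variances. We have not shown that GIS itself attains $R^\tau_M$.

The factor $p$ is the price of letting the likelihood cancel. For the lasso, put
$$\zeta_j=w_j\,\partial_{w_j}\log\mathcal L(w)=\tfrac12\{E(\bar z_j^2\mid w)-H_{jj}\}.\tag{11}$$
By (3) and (4), $2\sum_j\zeta_j$ lies in $[-\nu,\nu]$ and has posterior mean $E^\lambda T-p$. Using it in the proof of Proposition 3 gives mean squared error at most $n^2\Delta^2/(4M)$ for every $p$. This estimator is a collapsed form of the non-centered parametrization (Papaspiliopoulos et al., 2007), and it evaluates the likelihood. Under the conditions of Proposition 1 with $p\gg n^2$, its worst-case error is of smaller order than that of any output-based method.

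Our lower bounds are worst-case statements, and the designs used in them are strongly collinear. The exponent nine has not been optimized. The exact constant in $R_M$ remains open for $p<n^9$, for $M$ of order $p$ or larger, and for dependent Gibbs output.

## Supplementary Material

### S1 Moments of the prior

For a log-concave density on $(0,\infty)$, the $k$th moment divided by $\Gamma(k+1)$ is log-concave in $k>-1$ (Borell, 1973). Apply this to $|\phi_j|$. The resulting function equals $1$ at $k=0$ and $v/2$ at $k=2$, and it tends to $2\pi_\lambda(0)$ as $k\downarrow-1$.

Now $\mathbb E\phi_j^{2k}=(2k)!\,\mathbb Ew_j^k/(2^kk!)$ and $\pi_\lambda(0)=\mathbb E(2\pi w_j)^{-1/2}$. It follows that, for every $\lambda$ and every integer $k\ge1$,
$$\mathbb E(w_j/v)^k\le k!,\qquad \mathbb E(w_j/v)^{-1/2}\le\sqrt\pi.\tag{S1}$$
In particular, the prior variance of $w_j$ is at most $v^2$.

For a block, let $\bar w$, $\bar w_s$ and $\bar w_{ss'}$ be the averages of $w_j$, $s_jw_j$ and $s_js_j'w_j$. For each fixed $k$ and large $q$, under the prior,
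$$\|\bar w-v\|_{L^k}+\|\bar w_s\|_{L^k}+\|\bar w_{ss'}-v\omega\|_{L^k}\le C_kv\,q^{-1/2},\qquad \mathbb E(\bar w/v)^{-k}\le\pi^k.\tag{S2}$$
The first bound is the usual moment inequality for independent sums. For the second, the arithmetic-geometric mean inequality gives $\mathbb E(\bar w/v)^{-k}\le\{\mathbb E(w_1/v)^{-k/q}\}^q$. Jensen's inequality and (S1) then apply when $q\ge2k$.

### S2 Proof of Lemma 1

We drop $\lambda$ from the notation. Under $P_0$, the density of $w$ relative to its prior is proportional to $\{(1+nqv)/(1+nq\bar w)\}^{1/2}$. This expression lies between $1$ and $(\bar w/v)^{-1/2}$. By (S2), for any function $F$ of $w$,
$$E_0F=\mathbb EF+O\{q^{-1/2}(\mathbb EF^2)^{1/2}\}.\tag{S3}$$

Given $w$, the block $\phi$ is centered Gaussian with covariance $W-nww^T/(1+nq\bar w)$. Thus $A$ has conditional variance at most $1/n$. The conditional variance of $A_s$ and its conditional covariance with $A_{s'}$ are
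$$t_s=\bar w-\frac{nq\,\bar w_s^2}{1+nq\bar w},\qquad \kappa=\bar w_{ss'}-\frac{nq\,\bar w_s\bar w_{s'}}{1+nq\bar w}.\tag{S4}$$
By (S2), the subtracted terms are $O(1/q)$ in every $L^k$. So $t_s-v$ and $\kappa-v\omega$ are $O(q^{-1/2})$ in every $L^k(P_0)$. By (S1) and (S3),
$$E_0(t_s-v)^2\le\frac{v^2}q+O(q^{-3/2}),\qquad E_0\kappa^2\le v^2\Big(\omega^2+\frac1q\Big)+O(|\omega|^3+q^{-3/2}).$$

Put $g_s=e^{-dA_s^2/2}$ and $f(t)=(1+dt)^{-1/2}$. Then $E_0(g_s\mid w)=f(t_s)$, and so $E_0g_s=f(v)+O(dq^{-1/2})$. Since $f'=-df^3/2$ and $|f''|\le d^2$,
$$\operatorname{Cov}_0\{f(t_s),f(t_{s'})\}\le E_0\{f(t_s)-f(v)\}^2\le\frac{d^2v^2f(v)^6}{4q}+O(d^2q^{-3/2}).\tag{S5}$$

Next,
$$\operatorname{Cov}_0(g_s,g_{s'}\mid w)=\{(1+dt_s)(1+dt_{s'})-d^2\kappa^2\}^{-1/2}-f(t_s)f(t_{s'}).\tag{S6}$$
The quantity in braces is at least $1$, because $\kappa^2\le t_st_{s'}$. By Taylor's theorem, (S6) is at most $\frac12d^2\kappa^2f(t_s)^3f(t_{s'})^3+\frac38d^4\kappa^4$. Hence
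$$E_0\operatorname{Cov}_0(g_s,g_{s'}\mid w)\le\frac{d^2v^2f(v)^6}2\Big(\omega^2+\frac1q\Big)+O\{d^2(|\omega|^3+q^{-3/2})\}.\tag{S7}$$

Finally, $\ell_s-g_s=g_s(e^{dA^2/(2q)}-1)$ has $L^2$ norm $O(d/(nq))$, even conditionally on $w$. The standard deviation of $g_s$ is $O(d)$, because $0\le1-g_s\le dA_s^2/2$. Replacing $g$ by $\ell$ therefore changes the mean by $O(d/(nq))$ and each covariance by $O(d^2/(nq))$. This proves (5).

To obtain (6), add (S5) and (S7) and divide by $(E_0\ell_s)^2=f(v)^2\{1+O(q^{-1/2})\}$. Then use $dvf(v)^2\le\gamma$ and $d\le C\gamma$. For the conditional expectations given $w$, only (S5) contributes. ∎

### S3 Proof of Lemma 2

Let $\mathsf P_0$ and $\mathsf P_s$ be the laws of the record under $D_0$ and $D_s$, and put $L_s=d\mathsf P_s/d\mathsf P_0$. Let $\mathsf P_{ss'}$ be the law of the record when every chain targets the $D_0$ posterior reweighted by $\ell_s\ell_{s'}$.

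For an initial draw or a single conditional update, the corresponding densities satisfy $k_sk_{s'}/k_0=Kk_{ss'}$, where
$$K=\frac{E_0(\ell_s\ell_{s'}\mid\cdot)}{E_0(\ell_s\mid\cdot)\,E_0(\ell_{s'}\mid\cdot)}$$
and the conditioning is on the variables held fixed. Multiplying over all steps gives, for every event $G$,
$$\mathsf E_0(L_sL_{s'}1_G)=\mathsf E_{ss'}\Big(1_G\prod K\Big).\tag{S8}$$

*Bounds on the factors.* For an initial draw, (6) gives $\log K\le Cd^2(\omega^2+1/q)$. For a $\tau^2$ update, $K=1$.

In a $\sigma^2$ update, $\rho^2$ has a gamma law with shape $(\nu+p)/2$. Activation multiplies its rate by $1+e_s$, where
$$e_s=\frac{d(A_s^2-A^2/q)}{\|\rho\tilde{\boldsymbol y}-X\phi\|^2+\|z\|^2}$$
is evaluated at the current state with the design of $D_0$. The denominator is at least $nA^2$, so $e_s\ge-d/(nq)$. Therefore
$$\log K=\frac{\nu+p}2\log\Big(1+\frac{e_se_{s'}}{1+e_s+e_{s'}}\Big)\le p(e_s^2+e_{s'}^2).$$

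In a $\beta$ update, (S6) is at most $d^2\kappa^2/2$. The conditional standard deviation of $g_s$ is at most $d\bar w$, and $E_0(\ell_s\mid w)\ge(1+\bar w)^{-1/2}$. The comparison of $\ell_s$ with $g_s$ in Section S2 then gives $\log K\le Cd^2(1+\bar w)^2(\kappa^2+1/q)$. Since $|\kappa|\le\bar w$,
$$\log K\le Cd^2\big\{\min(\kappa^2,1)+1/q+(1+\bar w)^41_{\{\bar w>2V\}}\big\}.$$

*Truncation.* Under the posterior reweighted by $\ell_s$ or by $\ell_s\ell_{s'}$, the density of the block's $w$ relative to its prior is at most $C\max\{1,(\bar w/v)^{-1/2}\}$. Indeed, the conditional mean of the weight given $w$ is bounded above, and its overall mean is bounded below by Jensen's inequality. By (S2), these densities are bounded in $L^2$.

Under $D_s$ and given $w$, the variables $A_s$ and $A/\sqrt q$ are centered Gaussian with variances at most $\bar w$. The block has rank two, so $\|z\|^2$ stochastically dominates $\chi^2_{q-2}$. The Cauchy–Schwarz inequality and (S2) now show that
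$$U_s=pe_s^2+d^2(1+\bar w)^41_{\{\bar w>2V\}}$$
has posterior mean at most $Cd^2/q$ under $D_s$.

Let $G_s$ be the event that the sum of $U_s$ over the $M$ states is at most $\sqrt x$. Each chain is stationary given the earlier ones, so Markov's inequality gives $\mathsf P_s(G_s^c)\le C\sqrt x$. By (S8),
$$\mathsf E_0(L_s1_{G_s}L_{s'}1_{G_{s'}})\le e^{C\sqrt x+Cxq\omega^2}\,\mathsf E_{ss'}\exp\Big\{Cd^2\sum_{m=1}^M\min(\kappa_m^2,1)\Big\}.\tag{S9}$$

*The remaining expectation.* By (S4), $|\kappa|\le V|\omega|+|\bar w_{ss'}-v\omega|+|\bar w_s|$. By (S1) and Bernstein's inequality, each of the last two terms exceeds $h\le1$ with prior probability at most $2e^{-cqh^2}$. The $L^2$ density bound transfers this estimate, with different constants, to the doubly reweighted posterior. Under that posterior, for small $x$ and uniformly in $\lambda\in\Lambda_V$,
$$E\exp\{Cd^2M\min(\kappa^2,1)\}\le e^{C'x(1+q\omega^2)}.$$
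By Hölder's inequality and stationarity, a chain of length $M_i$ contributes at most the $M_i/M$ power of this bound, conditionally on the earlier chains. Hence (S9) is at most $e^{C\sqrt x+Cxq\omega^2}$.

Let $\tilde L$ be the average of $L_s1_{G_s}$ over $s$. We have $\mathsf E_0\tilde L\ge1-C\sqrt x$, and (8) gives $\mathsf E_0\tilde L^2\le1+C\sqrt x$. The likelihood ratio of the mixture is at least $\tilde L$. The total variation distance is therefore at most
$$\mathsf E_0(1-\tilde L)_+\le\{\mathsf E_0(1-\tilde L)^2\}^{1/2}\le Cx^{1/4}.\qquad∎$$

### S4 Proof of Lemma 3

Summing (4) and using (3) gives $|ET-p|\le\nu$. Put $Q=\|\rho\tilde{\boldsymbol y}-X\phi\|^2$. If $F$ is homogeneous of degree $k$ in $(\phi,\rho)$, differentiating a dilation of (1) gives $E\{F(T+Q)\}=(p+\nu+k)EF$. Taking $F=1,T,Q$ yields
$$ET+EQ=p+\nu,\qquad \operatorname{Var}T-ET=\operatorname{Var}Q-2EQ.$$
In particular, $EQ\le2\nu$.

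Marginals of log-concave functions are log-concave. So on its linear span, the residual $\rho\tilde{\boldsymbol y}-X\phi$ has a density equal to the standard Gaussian density times a log-concave function. Such a law satisfies $\operatorname{Var}F\le E\|\nabla F\|^2$ (Brascamp and Lieb, 1976). Hence $\operatorname{Var}Q\le4EQ$. It follows that
$$\operatorname{Var}T\le ET+2EQ\le p+3\nu,\qquad \Big|\frac{dET}{d\log\lambda_1}\Big|=|ET-\operatorname{Var}T|\le4\nu.$$

Given $(\phi,\rho)$, the variables $\lambda_1^2\tau_j^2$ are independent, with means $\lambda_1|\phi_j|+1$ and variances $\lambda_1|\phi_j|+2$. Thus $ET'=ET$ and $\operatorname{Var}T'=\operatorname{Var}T+ET+2p\le4p+4\nu$. ∎

### S5 Proof of Lemma 4

For the lasso, the posterior density of $w$ is proportional to $\mathcal L(w)\exp(-\sum_jw_j/v)$. The quantities in (11) satisfy $\sum_j|\zeta_j|\le\nu$. Integration by parts gives, for integers $k\ge1$,
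$$Ew_j^k=v\,E\{w_j^{k-1}(k+\zeta_j)\}.$$
Thus $\|w_j\|_{L^k}\le v(k+n)$. Taking $k=\lceil\log p\rceil$ shows that $w^*=\max_jw_j$ satisfies $\|w^*\|_{L^4}\le Cv(n+\log p)$. The cases $k=1,2$ then give
$$\sum_jEw_j^2\le2v^2(p+n)+vn\,Ew^*=(2+o(1))pv^2.$$

Given $(w,\rho)$, the sum $\sum_j(\phi_j^2-v)$ has mean
$$\sum_j(w_j-v)+\sum_jw_j(\bar z_j^2-H_{jj}).$$
The first term equals $v(T'-p)/2$, so by Lemma 3 its second moment is at most $v^2(p+n+n^2)$. The second term is bounded in absolute value by $w^*(n+\|\bar z\|^2)$. Its $L^2$ norm is therefore $O\{vn(n+\log p)\}=o(v\sqrt p)$.

The conditional variance of the Gaussian quadratic form $\sum_jw_jz_j^2$ is at most $2\sum_jw_j^2+4w^{*2}\|\bar z\|^2$. This has mean at most $(4+o(1))pv^2$. Adding the two contributions proves the lemma. ∎

### S6 Proof of Lemma 5

All estimates below are uniform in $t$. A log-concave real random variable has $L^k$ norm at most $Ck$ times its $L^1$ norm (Borell, 1974). By (1), (3) and (4),
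$$\|\phi_j\|_{L^k}\le Ck(1+E^\lambda\bar z_j^2),\qquad \sum_jE^\lambda\bar z_j^2\le n.\tag{S10}$$

*The set $J$.* Put $\delta=(n\log p)^{-3}$. Lemma 1 of Cohen et al. (2015) provides weights $\alpha_j\in[0,1]$, at most $n/\delta$ of which differ from $1$, such that
$$\delta_j:=\alpha_jX_j^TS^+X_j\le\delta\quad\text{for all }j,\qquad S=\sum_j\alpha_jX_jX_j^T.$$
Here $S^+$ is the pseudoinverse, and $\sum_j\delta_j\le n$. Let $J=\{j:\alpha_j\ne1\}$, so that $|J|\le n^4\log^3p$. By (S10), $\sum_{j\in J}\varsigma_j^2\le C(|J|+n^4)$. The first assertion follows from the Cauchy–Schwarz inequality.

*Conditional laws.* Put
$$\Omega_j=\Omega-w_jX_jX_j^T,\qquad a_j=X_j^T\Omega_j^{-1}X_j,\qquad b_j=\rho X_j^T\Omega_j^{-1}\tilde{\boldsymbol y}.$$
Given $(w_{-j},\rho)$, the density of $\phi_j$ is proportional to
$$\pi_\lambda(x)\exp(b_jx-a_jx^2/2).\tag{S11}$$
Under the same conditioning, the density of $w_j$ relative to its prior is proportional to
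$$(1+a_jw)^{-1/2}\exp\big[b_j^2w/\{2(1+a_jw)\}\big].$$
This is $w^{-1/2}$ times a nondecreasing function of $w$. So the conditional law of $w_j$ stochastically dominates the prior reweighted by $w^{-1/2}$.

Along the path, the prior density of $w_j$ is uniformly bounded near zero, and $\mathbb Ew_j^{-1/2}\ge V^{-1/2}$. Hence $P(w_j\ge c\mid w_{-j},\rho)\ge1/2$ for some $c>0$. By sequential coupling we may assume $w_j\ge c\xi_j$ for all $j$, where the $\xi_j$ are independent Bernoulli$(1/2)$ variables.

*The tilt is small outside $J$.* We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite matrices in dimension at most $n$, each of norm at most $\delta$, whose total mean is $I/2$. Its least eigenvalue is below $1/4$ with probability at most $ne^{-1/(16\delta)}$.

Applied on the range of $S$, this gives $\sum_i\xi_i\alpha_iX_iX_i^T\succeq S/4$ except with probability $p^{-10}$. For $j\notin J$ we have $X_jX_j^T\preceq\delta S$. On this event, therefore, $\Omega_j\succeq cS/8$ and $a_j\le C\delta_j$.

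Let $Q_j=(\rho\tilde{\boldsymbol y}-\phi_jX_j)^T\Omega_j^{-1}(\rho\tilde{\boldsymbol y}-\phi_jX_j)$. Then $|b_j|\le a_j|\phi_j|+\sqrt{a_jQ_j}$. Given $w$, the density of $(\phi_j,\rho)$ is proportional to $\rho^{\nu-1}e^{-(Q_j+z_j^2)/2}$, so $Q_j+z_j^2\sim\chi^2_n$ by homogeneity. Together with (S10), this gives $Q_j\le Cn\log p$ and $|\phi_j|\le Cn\log p$ except with probability $2p^{-10}$. Thus for each $j\notin J$, with probability at least $1-3p^{-10}$,
$$a_j+b_j^2\le C\delta_j\,n\log p=o(1).\tag{S12}$$

*The remainder is of second order.* For $a\ge0$,
$$\big|e^{-ax^2/2}\cosh(bx)-1-(b^2-a)x^2/2\big|\le C(a+b^2)^2x^4\cosh(bx).$$
Recall that $\psi_t$ is even and orthogonal to $1$ and $x^2$, and that $\lambda_1$ is bounded below along the path. On the event (S12), it follows from (S11) that
$$|E\{\psi_t(\phi_j)\mid w_{-j},\rho\}|\le C(\delta_jn\log p)^2,\qquad E\{\psi_t(\phi_j)^2\mid w_{-j},\rho\}\le C.$$
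By (S10) and the Cauchy–Schwarz inequality, the complementary event contributes at most $Cn^4p^{-5}$ to either moment. Integrating over $t$ gives $\varsigma_j\le C$ for $j\notin J$, and
$$\sum_{j\notin J}|\eta_j|\le C(n\log p)^2\,\delta\sum_j\delta_j+Cn^4p^{-4}\le C/\log p.\qquad∎$$
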